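# COMPOSITE ESTIMATION BY ASYMPTOTICALLY WEIGHTED LEAST SQUARES: ELEMENTARY PROOFS AND CORRECTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This note re-examines the variance-reduction theorem of Lin, Li, Wang and Zhu (2019) and its counterpart for linear quantile regression. First, under the original smoothness conditions, the general theorem is reduced to one identity and one Taylor expansion. The published expansion is correct for the known-scale estimator, and the published optimal weights are correct for it when certain limiting derivatives are equal. Counterexamples show that these restrictions cannot simply be dropped, and corrected formulas are proved. Second, the quantile regression theorem is proved from first principles, Bahadur representation included, for a nonrandom full-rank design without dominant points and independent errors with a common, locally smooth, positive density. With $p$ covariates, the score is examined at only $2p+3$ points, using first and second moments. The remainder is $O_p(n^{-3/4})$ for centered designs with bounded third moments.

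*Key words and phrases:* Bahadur representation, composite estimation, convexity, quantile regression, variance reduction.

## 1. Introduction

### 1.1. Motivation and existing arguments

Combining several estimators of one parameter is a standard way to reduce error. Weights summing to one can cancel a bias of known shape (Schucany, Gray and Owen (1971)) or minimize a variance (Lavancier and Rochet (2016)). For regression quantiles, see Koenker (1984) and Zhao and Xiao (2014).

Lin, Li, Wang and Zhu (2019), hereafter LLWZ, regress the initial estimators on the leading terms of their asymptotic expansions. The fitted intercept is the asymptotically weighted least squares (AWLS) estimator. Their main result, Theorem 3, gives its expansion, limiting variance and optimal weights. Their Theorem 4 treats quantile regression. It needs a separate proof, because there the leading term is a step function of the parameter.

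The main difficulty in the quantile case is the Bahadur representation (Bahadur (1966); Kiefer (1967)), which LLWZ quote. Two types of argument are common. The first uses monotonicity or convexity (Ghosh (1971); Pollard (1991); Hjort and Pollard (1993)). It is short, but gives only an $o_p(n^{-1/2})$ remainder. The second obtains a remainder of order $n^{-3/4}$, or nearly so, by controlling the score process uniformly near the true parameter. See Niemiro (1992), He and Shao (1996), Knight (1998), and Franguridi, Gafarov and Wüthrich (2020).

### 1.2. The contributions of this note

The proofs below have three features.

1. (*One identity*) Both AWLS estimators are weighted averages of the same quantities. The general theory then takes a few lines, with no analysis of the fitted slope.

2. (*No plug-in expansion*) In quantile regression, the AWLS correction is the score at its own minimizer. It is bounded by the contributions of at most $p+1$ observations.

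3. (*No uniform approximation*) After conditioning on the observations outside a thin band, the expected score is nearly affine, and its approximate root is known. Convexity then locates the estimator from $2p+2$ points around that root. No covering argument, exponential inequality or preliminary consistency proof is needed.

Theorems 3 and 4 of LLWZ cannot be proved word for word, because parts of them are false. We prove corrected statements and give counterexamples to the original ones. Their Theorem 5, on kernel regression, is not treated. We have not seen their online supplement, so our comparison is with the route described in their article and with the literature above.

Several ingredients are borrowed. The regenerated weights are those of LLWZ, and the variance minimization is classical. Bounding the score by the exactly fitted observations goes back to Koenker and Bassett (1978) and Ruppert and Carroll (1980). Niemiro (1992) derived Bahadur representations from subgradients. Portnoy and Koenker (1997) collapsed the observations outside a band for computational purposes, and the matrix $H$ below is a version of the estimator of Powell (1991). The rate $n^{-3/4}$ is not new. What we contribute to it is the short derivation in Lemma 1.

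Section 2 states the general results, and Section 3 treats quantile regression. The proofs follow in the Supplementary Material.

## 2. The General Framework

### 2.1. Models and estimators

Fix $m$, and let the initial estimators of a scalar $\theta$ satisfy
$$\hat\theta_k=\theta+b_n\xi_n(\tau_k,\theta)+\epsilon_k,\qquad k=1,\ldots,m, \tag{2.1}$$
where $0<b_n\to0$, $\xi_n(\tau_k,\theta)=O_p(1)$ and $\epsilon_k=o_p(b_n)$. Put $x_k=\xi_n(\tau_k,\check\theta_k)$, where the plug-in estimators satisfy $\check\theta_k-\theta=O_p(b_n)$. The basic choice, used in the quantile and kernel examples of LLWZ, is $\check\theta_k=\hat\theta_k$.

Given fixed weights with $\sum_k w_k=1$, let $\bar x=\sum_k w_kx_k$ and $s^2=\sum_k w_k(x_k-\bar x)^2$.

*Case 1* ($b_n$ unknown). When $s^2\neq0$, the estimator (2.3) of LLWZ is
$$\tilde\theta_U=\sum_k w_k\hat\theta_k-\frac{\bar x}{s^2}\sum_k w_k(x_k-\bar x)\hat\theta_k .$$
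In this case, set $v_k=w_k-\bar x\,w_k(x_k-\bar x)/s^2$.

*Case 2* ($b_n$ known). Their estimator (2.4) is
$$\tilde\theta_K=\sum_k w_k(\hat\theta_k-b_nx_k).$$
In this case, set $v_k=w_k$.

We write $\tilde\theta$ for either estimator, and $\mathbf v$ for the corresponding weight vector.

### 2.2. Properties

The conditions are those of LLWZ, with primes denoting derivatives in the parameter. We read (C1) as holding near $\theta$, and omit its lower bound on $|b_n\xi_n'|$, which is not needed.

(C1) With probability tending to one, $|b_n\xi_n'(\tau_k,t)|$ and $|b_n\xi_n''(\tau_k,t)|$ are bounded by a constant for all $t$ in a neighborhood of $\theta$.

(C2) $b_n\xi_n'(\tau_k,\theta)=g_k+O_p(b_n)$ for constants $g_k\ne0$.

#### 2.2.1. Convergence rate

**Theorem 1.** *Under* (2.1), *both estimators satisfy*
$$\tilde\theta-\theta=\sum_k v_k\big[\epsilon_k-b_n\{\xi_n(\tau_k,\check\theta_k)-\xi_n(\tau_k,\theta)\}\big]. \tag{2.2}$$
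*If $\xi_n$ is free of $\theta$, then $\tilde\theta-\theta=\sum_kv_k\epsilon_k$. If* (C1) *holds and $\mathbf v=O_p(1)$, then $\tilde\theta-\theta=O_p(b_n)$.*

These two consequences correspond to Theorem 1 of LLWZ and to the upper bound in their Theorem 2.

#### 2.2.2. Variance reduction

A limiting variance always means the variance of the limit distribution. Let $G=\operatorname{diag}(g_1,\ldots,g_m)$, and let $\mathbf 1$ be the vector of ones.

**Theorem 2.** *Assume* (2.1), (C1) *and* (C2).

(a) *Both estimators satisfy*
$$\tilde\theta-\theta=-\sum_k v_k\{g_k+O_p(b_n)\}(\check\theta_k-\theta)+\sum_kv_k\epsilon_k . \tag{2.3}$$

(b) *Let $\check\theta_k=\hat\theta_k$, and suppose that $b_n^{-1}(\hat\theta_k-\theta)_{k\le m}$ converges in distribution to a vector with covariance $\Sigma$. Put $\Gamma=G\Sigma G$. Then $b_n^{-1}(\tilde\theta_K-\theta)$ has limiting variance $\mathbf w^T\Gamma\mathbf w$. If $\Sigma$ is positive definite, this is minimized by*
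$$\mathbf w^*=\frac{\Gamma^{-1}\mathbf 1}{\mathbf 1^T\Gamma^{-1}\mathbf 1},\qquad\text{and}\qquad \mathbf w^{*T}\Gamma\mathbf w^*\le\min_k g_k^2\Sigma_{kk}.$$
*In particular, $\mathbf w^*=\Sigma^{-1}\mathbf 1/(\mathbf 1^T\Sigma^{-1}\mathbf 1)$ if the $g_k$ are equal. If all $|g_k|\le1$, no initial estimator has a smaller limiting variance than the optimal $\tilde\theta_K$.*

(c) *If the $g_k$ equal a common value $g$, every $\check\theta_k$ equals $\sum_jw_j\hat\theta_j$, and $\mathbf v=O_p(1)$, then both estimators satisfy*
$$\tilde\theta-\theta=-g\sum_kw_k(\hat\theta_k-\theta)+o_p(b_n).$$

For $\tilde\theta_K$, Theorems 1 and 2(a) also hold for vector $\theta$, with the same proofs applied to each coordinate.

**Remark 1.** For $\tilde\theta_K$ with $\check\theta_k=\hat\theta_k$, (2.3) is the expansion in Theorem 3 of LLWZ, where "$-\theta$" is missing on the left. With $b_n=n^{-1/2}$, part (b) gives their variance formula.

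If every $g_k=-1$, all their conclusions hold for $\tilde\theta_K$. This is the regular case. Indeed, (S.1) below gives $b_nx_k=(1+g_k)(\hat\theta_k-\theta)+o_p(b_n)$. Wherever $g_k\neq-1$, the statistic
$$\hat\theta_k-\frac{b_nx_k}{1+b_n\xi_n'(\tau_k,\hat\theta_k)}$$
therefore estimates $\theta$ at a rate faster than $b_n$.

**Remark 2.** LLWZ also assert the expansion with weights $w_k$ for $\tilde\theta_U$. They further assert that $\Sigma^{-1}\mathbf 1/(\mathbf 1^T\Sigma^{-1}\mathbf 1)$ is optimal and reduces the variance for arbitrary $g_k$. Both assertions fail.

Take two independent samples of size $n$ from the uniform distribution on $(\theta-1/2,\theta+1/2)$. Let $\hat\theta_1,\hat\theta_2$ be their means, and let $T_n=\theta+O_p(1/n)$ be the midrange of the first. With $b_n=n^{-1/2}$ and $\check\theta_k=\hat\theta_k$, define
$$b_n\xi_n(\tau_k,t)=\hat\theta_k-T_n+g_k(t-T_n)+k/n,\qquad k=1,2.$$
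For every $\theta$, (2.1) holds with $\epsilon_k=O_p(1/n)$, the original (C1) and (C2) hold, and $\Sigma=\operatorname{diag}(1/12,1/12)$. The published optimal weights are $(1/2,1/2)$.

(a) If $g_1=g_2=-1$, then $b_nx_k=k/n$, so $\tilde\theta_U=2\hat\theta_1-\hat\theta_2$. Its limiting variance is $5/12$, not the asserted $1/24$.

(b) If $(g_1,g_2)=(1,3)$, the published weights give $\tilde\theta_K$ the limiting variance $2.5/12$, which exceeds that of either mean. The weights $\mathbf w^*=(0.9,0.1)$ give $0.9/12$.

## 3. Example: Linear Quantile Regression

Let $Y_i=\beta^TX_i+e_i$, where the $X_i\in\mathbb R^p$ are nonrandom and may depend on $n$. The $e_i$ are independent with common density $f$, and $P(e_i\le\alpha_k)=\tau_k\in(0,1)$. Let $(\hat\alpha_k,\hat\beta_k)$ be any minimizer of $\sum_i\rho_{\tau_k}(Y_i-a-b^TX_i)$, where $\rho_\tau(u)=u\{\tau-I(u\le0)\}$. Write $|\cdot|$ for the Euclidean norm, and put
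$$\bar X=\frac1n\sum_iX_i,\qquad D_n=\frac1n\sum_iX_iX_i^T,\qquad C_n=D_n-\bar X\bar X^T.$$
The AWLS estimator is
$$\tilde\beta=\sum_kw_k\Big\{\hat\beta_k-\frac{D_n^{-1}U_k}{nf(\hat\alpha_k)}\Big\},\qquad U_k=\sum_iX_i\{\tau_k-I(Y_i\le\hat\alpha_k+\hat\beta_k^TX_i)\}.$$
We use the following conditions.

(C0) The smallest eigenvalue of $C_n$ is bounded away from zero for large $n$.

(C3) $\max_i|X_i|=O(n^\nu)$ for some $0\le\nu<1/2$, and $D_n\to D$, a positive definite matrix.

(C4) $f$ is positive at each $\alpha_k$ and continuously differentiable near it.

Conditions (C3) and (C4) are those of LLWZ. Condition (C0) is the usual rank condition for a model with an intercept. It follows from (C3) when $\bar X\to0$. Without it, $\beta$ need not be identified, as $X_i\equiv1$ shows.

Define $\psi_{ik}=\tau_k-I(e_i\le\alpha_k)$, $\zeta_i=\sum_kw_k\psi_{ik}/f(\alpha_k)$, and
$$A_0=\left(\frac{\min(\tau_j,\tau_k)-\tau_j\tau_k}{f(\alpha_j)f(\alpha_k)}\right)_{j,k=1}^m,\qquad r_n=n^{-3/4}\Big\{\sum_i(1+|X_i|)^3\Big\}^{1/2}.$$
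By (C3), $n^{-1/4}\le r_n=O(n^{\nu/2-1/4})$, so $r_n\to0$. LLWZ take as given that
$$\hat\beta_k-\beta=\frac{D_n^{-1}}{nf(\alpha_k)}\sum_iX_i\psi_{ik}+O_p(n^{-3/4}),\qquad k=1,\ldots,m. \tag{3.1}$$
Parts (a) and (b) below do not assume this.

**Theorem 3.** *Assume* (C0), (C3) *and* (C4).

(a) *We have*
$$\tilde\beta-\beta=C_n^{-1}\frac1n\sum_i(X_i-\bar X)\zeta_i+O_p(n^{-1/2}r_n),$$
*and $\sqrt n\,C_n^{1/2}(\tilde\beta-\beta)\xrightarrow{\mathcal D}N(0,\mathbf w^TA_0\mathbf w\,\mathrm{Id})$. If $\bar X\to0$, then*
$$\sqrt n(\tilde\beta-\beta)\xrightarrow{\mathcal D}N(0,\mathbf w^TA_0\mathbf w\,D^{-1}). \tag{3.2}$$

(b) *If $\bar X=O(n^{-1/4})$ and $n^{-1}\sum_i|X_i|^3=O(1)$, then* (3.1) *holds.*

(c) *Whenever* (3.1) *holds, so does* (3.2), *and*
$$\tilde\beta-\beta=D_n^{-1}\frac1n\sum_iX_i\zeta_i+O_p(n^{-3/4}). \tag{3.3}$$
*Here $D_n$ may be replaced by $D$ if $D_n-D=O(n^{-1/4})$.*

**Remark 3.** Theorem 4 of LLWZ consists of (3.2) and of (3.3) with $D$ in place of $D_n$. It needs qualifications of the kind made above.

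(a) *Centering.* If $\bar X\to\mu\ne0$, part (a) shows that $D^{-1}$ in (3.2) must be replaced by $(D-\mu\mu^T)^{-1}$.

(b) *Convergence of $D_n$.* Let $X_i=(-1)^i\{1+1/\log(i+1)\}^{1/2}$. Then (3.1) holds by part (b), $D=1$, and $D_n-1\sim1/\log n$. Replacing $D_n$ by $D$ in (3.3) creates an error of exact order $n^{-1/2}/\log n$.

(c) *Leverage.* Even when $D_n=D$ and $\bar X=o(n^{-1/2})$, conditions (C0), (C3) and (C4) do not imply (3.3). An example is given in Section S4.

## Supplementary Material

### S1. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** In Case 1, the equalities $\sum_kw_k(x_k-\bar x)=0$ and $\sum_kw_kx_k(x_k-\bar x)=s^2$ give $\sum_kv_k=1$ and $\sum_kv_kx_k=0$. Also, $\tilde\theta_U=\sum_kv_k\hat\theta_k$. Hence, in both cases,
$$\tilde\theta=\sum_kv_k(\hat\theta_k-b_nx_k),\qquad\sum_kv_k=1.$$
Substituting (2.1) gives (2.2). The difference in braces vanishes when $\xi_n$ is free of $\theta$. Under (C1), the mean value theorem shows that $b_n$ times this difference is $O_p(b_n)$. ∎

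**Proof of Theorem 2.** By Taylor's theorem, (C1) and (C2),
$$b_n\{\xi_n(\tau_k,\check\theta_k)-\xi_n(\tau_k,\theta)\}=\{g_k+O_p(b_n)\}(\check\theta_k-\theta). \tag{S.1}$$
Inserting this in (2.2) proves (a). Part (c) follows because $\sum_kv_k=1$.

In (b), Slutsky's theorem and (a) give the limit $-\mathbf w^TGZ$, where $Z$ has covariance $\Sigma$. By the Cauchy–Schwarz inequality,
$$1=(\mathbf w^T\mathbf 1)^2\le(\mathbf w^T\Gamma\mathbf w)(\mathbf 1^T\Gamma^{-1}\mathbf 1),$$
with equality at $\mathbf w^*$. Comparing $\mathbf w^*$ with the $k$th coordinate vector gives the bound $g_k^2\Sigma_{kk}$. ∎

### S2. Two lemmas

Assume (C0), (C3) and (C4). We fix $k$, drop it from the notation, and put $u_i=e_i-\alpha$, $f_0=f(\alpha)$ and $q=p+1$.

**Lemma 1.** *We have $\hat\alpha-\alpha=O_p(n^{-1/2})$ and*
$$\hat\beta-\beta=\frac{C_n^{-1}}{nf_0}\sum_i(X_i-\bar X)\psi_i+O_p(n^{-1/2}r_n).$$

**Proof.** Use the coordinates
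$$z_i=\frac1{\sqrt n}\begin{pmatrix}1\\C_n^{-1/2}(X_i-\bar X)\end{pmatrix},\qquad t=\sqrt n\begin{pmatrix}a-\alpha+\bar X^T(b-\beta)\\C_n^{1/2}(b-\beta)\end{pmatrix}.$$
Then $\sum_iz_iz_i^T=\mathrm{Id}$, $\max_i|z_i|\to0$ and $\sum_i|z_i|^3=O(r_n^2)$. The objective becomes the convex function $\sum_i\rho_\tau(u_i-z_i^Tt)$, with subgradient
$$\Psi(t)=\sum_iz_i\{I(u_i\le z_i^Tt)-\tau\}.$$
Hence, every minimizer $\hat t$ satisfies
$$(\hat t-t)^T\Psi(t)\le0\quad\text{for all }t. \tag{S.2}$$
Since $E|\Psi(0)|^2\le q$, both claims follow once we prove that $\hat t=-\Psi(0)/f_0+O_p(r_n)$.

*Step 1: conditioning on the observations outside a band.* Fix $M\ge1$. Constants in this step may depend on $M$. Put $h_i=M|z_i|$ and $B=\{i:|u_i|\le h_i\}$. Let $\mathcal F$ be generated by $B$ and the $u_i$ with $i\notin B$.

For $|t|\le M$, the indicators outside $B$ do not depend on $t$. Therefore,
$$\Psi(t)=S+\sum_{i\in B}z_i\{I(u_i\le z_i^Tt)-1/2\},$$
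where $S$ is $\mathcal F$-measurable and does not depend on $t$.

Let $T$ be any $\mathcal F$-measurable vector with $|T|\le M$. Given $\mathcal F$, the $u_i$ with $i\in B$ are independent, each with its original law conditioned on $[-h_i,h_i]$. By (C4), $P(-h\le u_i\le y)=f_0(y+h)+O(h^2)$ uniformly in $|y|\le h$ as $h\to0$. Thus $P(i\in B)=2f_0h_i+O(h_i^2)$ and, for $i\in B$,
$$P(u_i\le z_i^TT\mid\mathcal F)=\frac12+\frac{z_i^TT}{2h_i}+O(h_i).$$
Put $H=\sum_{i\in B}z_iz_i^T/(2h_i)$ and $V=\sum_{i\in B}|z_i|^2$. It follows that
$$E\{\Psi(T)\mid\mathcal F\}=S+HT+O(V),\qquad\operatorname{tr}\operatorname{Cov}\{\Psi(T)\mid\mathcal F\}\le V.$$
Both $V$ and $H$ are sums of independent terms. In the Frobenius norm,
$$EV=O(r_n^2),\qquad EH=f_0\,\mathrm{Id}+O(r_n^2),\qquad E\|H-EH\|^2\le\frac{EV}{4M^2}.$$
Set $t^*=-S/f_0$ and $R(T)=\Psi(T)/f_0-(T-t^*)$. The last two displays give
$$E|R(T)|\le c_Mr_n\quad\text{for all large }n, \tag{S.3}$$
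where neither $c_M$ nor the threshold for $n$ depends on $T$.

*Step 2: locating the minimizer.* Since $t^*=R(0)-\Psi(0)/f_0$, Chebyshev's inequality and (S.3) give
$$P(|t^*|>M/2)\le16q/(f_0M)^2+o(1).$$
Fix $K>0$, put $\delta=Kr_n$, and let $d$ range over the $2q$ signed coordinate vectors. Set $T_d=t^*+\delta d$ if $|t^*|\le M/2$, and $T_d=0$ otherwise. These points are $\mathcal F$-measurable, and $|T_d|\le M$ for large $n$.

Let $\Omega$ be the event that $|t^*|\le M/2$ and that $|R(0)|$ and all the $|R(T_d)|$ are at most $\delta/(2\sqrt q)$. By (S.3) and Markov's inequality,
$$\limsup_nP(\Omega^c)\le\frac{16q}{(f_0M)^2}+\frac{2\sqrt q\,(2q+1)c_M}{K}.$$
This is made arbitrarily small by choosing $M$ and then $K$.

On $\Omega$, put $\Delta=\hat t-t^*$ and choose $d$ with $d^T\Delta\ge|\Delta|/\sqrt q$. Applying (S.2) at $T_d$ gives
$$0\ge(\Delta-\delta d)^T\{\delta d+R(T_d)\}\ge\frac{\delta|\Delta|}{\sqrt q}-\delta^2-\frac{\delta(|\Delta|+\delta)}{2\sqrt q}.$$
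Hence $|\Delta|\le(2\sqrt q+1)\delta$. For every minimizer, we conclude that
$$|\hat t+\Psi(0)/f_0|\le|\Delta|+|R(0)|\le(2\sqrt q+2)Kr_n.\qquad∎$$

**Lemma 2.** *Suppose that $\sqrt n(\hat\beta-\beta)=W+O_p(s_n)$, where $n^{-1/4}\le s_n\to0$ and $W$ is a function of $\psi_1,\ldots,\psi_n$. Then $U=O_p(\sqrt n\,s_n)$.*

**Proof.** Let $N$ be the set of observations with zero residual. Any $p+2$ of the vectors $(1,X_i^T)$ satisfy a nonrandom, nontrivial linear relation. If their residuals all vanished, the corresponding $e_i$ would satisfy the same relation, which has probability zero. Thus $N$ has at most $p+1$ elements, almost surely.

Zero is a subgradient of the objective at the fit. Only the terms in $N$ have more than one subgradient, so $U=-\sum_{i\in N}\lambda_iX_i$ for some $\lambda_i\in[0,1]$. Therefore,
$$|U|\le(p+1)\max_{i\in N}|X_i|.$$
This already proves the lemma when $\nu\le1/4$.

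In general, Lemma 1 and the hypothesis provide a constant $K$ such that, outside an event of arbitrarily small probability,
$$|W|\le K,\qquad\sqrt n|\hat\alpha-\alpha|\le K,\qquad|\sqrt n(\hat\beta-\beta)-W|\le Ks_n.$$
Then $i\in N$ forces $u_i$ into the interval with center $X_i^TW/\sqrt n$ and length $2K(1+s_n|X_i|)/\sqrt n$. Given the $\psi_j$, these intervals are fixed, and on $\{|W|\le K\}$ they shrink uniformly to zero by (C3). Near zero, the conditional density of $u_i$ is bounded by a constant $c$.

If $L\ge1$ and $|X_i|>L\sqrt n\,s_n$, then $s_n|X_i|\ge1$, so the length is at most
$$4Ks_n|X_i|/\sqrt n\le4K|X_i|^2/(Ln).$$
The probability that the three bounds hold and that some such $i$ lies in $N$ is thus at most $4cK\operatorname{tr}(D_n)/L$. Taking $L$ large completes the proof. ∎

### S3. Proof of Theorem 3

Lemma 1 and (C4) give $1/f(\hat\alpha_k)=O_p(1)$. By Lemma 2,
$$\tilde\beta=\sum_kw_k\hat\beta_k+O_p(n^{-1/2}s_n).$$
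Here we may take $s_n=r_n$ by Lemma 1, and $s_n=n^{-1/4}$ under (3.1). Averaging the respective representations of the $\hat\beta_k$ gives the expansions in (a) and (c).

The $\zeta_i$ are independent, identically distributed and bounded, with mean zero and variance $\mathbf w^TA_0\mathbf w$. Since $\max_i|X_i|=o(\sqrt n)$, Lindeberg's theorem gives the normal limits.

Finally, $n^{-1}\sum_i\psi_{ik}$ and $n^{-1}\sum_iX_i\psi_{ik}$ are $O_p(n^{-1/2})$. Replacing $(C_n,X_i-\bar X)$ by $(D_n,X_i)$ in Lemma 1 therefore costs $O_p(n^{-1/2}|\bar X|)$. Bounded third moments give $r_n=O(n^{-1/4})$, which proves (b). Likewise, replacing $D_n$ by $D$ in (3.3) costs $O_p(n^{-1/2}\|D_n-D\|)$. ∎

### S4. The example for Remark 3(c)

Take $p=m=1$, $\tau=1/2$, standard normal errors and large even $n$. Let $X_1=X_2=n^{0.45}$ and $X_i=(-1)^ia_n$ for $i\ge3$, where $(n-2)a_n^2=n-2n^{0.9}$. Then $D_n=1$ and $\bar X=2n^{-0.55}$.

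Work on the event $\{e_1>1,\ e_2<-1\}$. It has fixed positive probability and is independent of the other errors. By Lemma 1, every fit to observations $3,\ldots,n$ has error $o_p(1)$ at $X_1$. The combined loss of the first two observations is minimal whenever this error lies in $[-1,1]$. With probability tending to one, the full and reduced problems therefore have the same minimizers, and only observations with $i\ge3$ are fitted exactly.

Hence $U=O_p(1)$ and $\zeta_1+\zeta_2=0$. Lemma 1 for the reduced design gives
$$\tilde\beta-\beta-\frac1n\sum_{i=1}^nX_i\zeta_i=\Big(\frac1{n-2n^{0.9}}-\frac1n\Big)\sum_{i=3}^nX_i\zeta_i+O_p(n^{-3/4}).$$
By the central limit theorem, the right side has exact order $n^{-0.6}$. Thus (3.3) fails.
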